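# Constant-Ratio Robust Sequence Networked Submodular Maximization with Bounded In-Degree Takes Time $n^{\tau^{2\pm o(1)}}$ under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RoseNets problem of Shi et al. (2023), one selects a sequence of at most $k$ vertices of an $n$-vertex directed graph, and an adversary removes up to $\tau$ of them. The payoff is a monotone submodular function of the surviving forward edges. For $\tau=0$, a greedy algorithm achieves a ratio that depends only on the maximum in-degree $d_{\rm in}$. We study the time needed to keep such a ratio for $\tau>0$.

Under the Exponential Time Hypothesis (ETH), for every $\varepsilon>0$ there is a $\delta>0$ such that the ratio $\tau^{-\delta}$ cannot be achieved in time $n^{O(\tau^{2-\varepsilon})}$, even on acyclic graphs with $d_{\rm in}\le3$. The exponent 2 is optimal: we achieve the ratio $1/(96d_{\rm in})$ in time $n^{O(\tau^2)}$ on all directed graphs. When cycles and unbounded degrees are allowed, we also show under ETH that no positive ratio is achievable in time $2^{o(\tau\log\tau)}\mathrm{poly}(n)$.

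## 1 Introduction

Submodular functions describe diminishing returns, and greedy selection maximizes a monotone one within a constant factor under a cardinality constraint. To model the order of selection, Tschiatschek, Singla, and Krause (2017) placed the function on the edges of a directed graph. An edge counts when its tail is selected before its head. The Sequence Greedy algorithm of Mitrovic et al. (2018) achieves the ratio $(1-e^{-(1-1/k)})/\alpha$ in this model, where $\alpha=2d_{\rm in}+1$.

Shi et al. (2023) introduced RoseNets, the version in which $\tau$ selected vertices may be removed. They run greedy selection twice and state the ratio $(1-e^{-(1-1/k)})/(\alpha\beta)$, where $\beta=1+d_{\rm in}+d_{\rm out}$. They ask for better ratios and suggest using more greedy trials. The natural target is to remove the factor $\beta$, so that robustness costs only a constant factor.

The stated guarantee itself needs a correction. Let $k=3$ and $\tau=1$, and let the utility be additive. Take three disjoint components: a transitive triangle with unit weights, an edge of weight 2, and a loop of weight $\zeta<1$. Their algorithm selects the loop and the heavy edge, and retains $\zeta$ after the worst removal. The triangle retains 1. Since $\zeta$ is arbitrary, their Theorems 1 and 2 do not hold as stated. The failing step is the lower bound on $f(v_1\oplus v_2)$ in their Equation (5). We do not rely on those theorems.

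We ask how much time *any* algorithm needs to reach the target. The worst removal from a given sequence can be found in time $n^{O(\tau)}$, and $O(\tau)$ important vertices can be guessed within the same time. One might therefore expect $n^{O(\tau)}$ to suffice. We show that under ETH it does not. Our contributions are the following.

1. **A lower bound.** Under ETH, no ratio depending only on $d_{\rm in}$ is achievable in time $n^{O(\tau^{2-\varepsilon})}$. This holds on acyclic graphs with $d_{\rm in}\le3$, for utilities computable in polynomial time. In particular, even $2^{\tau^{2-\varepsilon}}$ greedy trials are not enough.
2. **A matching algorithm.** Time $n^{O(\tau^2)}$ suffices for the ratio $1/(96\min\{d_{\rm in},d_{\rm out}\})$ on every directed graph. Up to a constant, this is the non-robust guarantee of Sequence Greedy.
3. **A lower bound for ordering alone.** On general directed graphs, under ETH, no positive ratio is achievable in time $2^{o(\tau\log\tau)}\mathrm{poly}(n)$. This holds even if all vertices may be selected and the utility counts edges.

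## 2 Related Works

For set functions, Orlin, Schulz, and Udwani (2018) obtained a constant ratio in polynomial time for $\tau=o(\sqrt k)$. Bogunovic et al. (2017) extended the range to $\tau=o(k/\log^3k)$. Our first lower bound uses $\tau\le k^{2/3}$, so it separates RoseNets from the set problem. Sallam et al. (2020) studied robust sequences with diminishing returns on the elements, which networked utilities lack.

For networked utilities without removals, Mitrovic et al. (2019) proved hardness by a reduction from Densest $k$-Subgraph. Such a result cannot exclude a constant ratio at bounded in-degree, because Sequence Greedy attains one. We know of no published bounds on the running time as a function of $\tau$.

Several of our tools have earlier sources. Lemma 1 follows the truncated inclusion–exclusion idea behind the matroids of Balcan and Harvey (2018), and it resembles the flat geometries of Hrushovski (1993). Balcan and Harvey require nearly disjoint sets, whereas we require only short chains of intersections. Our set system comes from norm graphs (Kollár, Rónyai, and Szabó 1996).

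Our algorithm guesses a core and then serves many objectives at once, as Orlin, Schulz, and Udwani do for constant $\tau$. Its exponential potential is standard in multi-objective maximization (Udwani 2018), and its core is analogous to Buss's quadratic kernel for Vertex Cover (Buss and Goldsmith 1993). Theorem 3 encodes values by positions in a permutation, as do Kim and Gonçalves (2013) and Bonamy et al. (2018).

## 3 System Model and Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ vertices and at least one edge. Loops are allowed and count toward both degrees. Put $d=\min\{d_{\rm in},d_{\rm out}\}$ and $\beta=1+d_{\rm in}+d_{\rm out}$.

The utility $h:2^E\to\mathbb Q_{\ge0}$ is monotone and submodular with $h(\emptyset)=0$, and is accessed by value queries. We write $h(B\mid A)=h(A\cup B)-h(A)$.

For a sequence $\sigma$ of distinct vertices, let $E(\sigma)=\{(\sigma_i,\sigma_j)\in E:i\le j\}$ be its set of *forward* edges, and let $f(\sigma)=h(E(\sigma))$. For $A\subseteq E$ and $Z\subseteq V$, let $A-Z$ consist of the edges of $A$ with no endpoint in $Z$. Then $f(\sigma-Z)=h(E(\sigma)-Z)$.

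**Definition 1.** Given $G$, $h$, $k$ and $\tau\ge1$, RoseNets asks for a sequence $\sigma$ of length at most $k$ that maximizes
$$g_\tau(\sigma)=\min_{|Z|\le\tau}f(\sigma-Z).$$
The maximum is denoted by $\mathrm{OPT}$. An algorithm has ratio $c$ if its output always satisfies $g_\tau(\sigma)\ge c\cdot\mathrm{OPT}$.

All algorithms in this paper are deterministic. ETH asserts that 3-SAT requires time exponential in the number of variables, or equivalently in the number of clauses (Impagliazzo, Paturi, and Zane 2001).

## 4 Algorithm and Theoretical Results

### 4.1 The Hub Enumeration Algorithm

Reversing all edges and all sequences preserves every value, so we may assume $d=d_{\rm in}$.

We extend $h$ to multisets of edges by ignoring repetitions. With copies regarded as distinct elements, $h$ remains monotone and submodular. A multiset $F$ is *$\lambda$-free* if $h(A)\ge\lambda|A|$ for all $A\subseteq F$. This can be tested by submodular minimization (Grötschel, Lovász, and Schrijver 1981). A new element $e$ is *blocked* by a $\lambda$-free $F$ if $F+e$ is not $\lambda$-free.

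Algorithm 1 assumes $k\ge16\tau$ and receives a guess $W>0$ for $\mathrm{OPT}$. It first tries to spread value over many vertices. If that fails, most of the value lies on edges incident to $O(\tau)$ hubs, and it searches around them.

> **Algorithm 1.** Set $\mu=W/(64d)$, $\lambda=\mu/\tau$, $\theta=W/(4dk)$ and $b=\lfloor k/(8\tau)\rfloor$.
>
> **Step 1.** Greedily build a maximal $\theta$-free multiset $F$ such that $|F|\le\lfloor k/2\rfloor$ and each vertex lies in at most $b$ members of $F$.
>
> If $|F|=\lfloor k/2\rfloor$, order its endpoints arbitrarily. Return this order or its reverse, whichever makes at least half of $F$ forward.
>
> Otherwise let $H$ be the set of vertices lying in $b$ members. Let $E_H$ be the set of edges incident to $H$, and $V_H$ the set of their endpoints. Run Step 2a if $\beta\le\tau\log_2\beta$, and Step 2b otherwise.
>
> **Step 2a.** Try every $A\subseteq E_H$ that spans at most $k$ vertices and is acyclic apart from loops. If $h(A-Z)\ge\mu$ for all $Z\subseteq V_H$ with $|Z|\le\tau$, return a topological order of $A$.
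>
> **Step 2b.** Try every sequence $\pi$ of at most $\min\{k,36\tau^2\}$ vertices of $V_H$, and let $P$ be its vertex set. Write $E(U,R)$ for the edges from $U$ to $R$. For $R\subseteq V\setminus P$, define
> $$\mathcal U=\{(H\cap P)\setminus Z:\ Z\subseteq P,\ |Z|\le\tau,\ f(\pi-Z)<\mu\},$$
> $$\phi_U(R)=\min_{Y\subseteq R}\big[h(E(U,R\setminus Y))+\lambda|Y|\big],\qquad \Phi(R)=\sum_{U\in\mathcal U:\ \phi_U(R)<2\mu}e^{-\phi_U(R)/\lambda}.$$
> Start with $R=\emptyset$. For $k-|P|$ rounds, add a vertex of $V\setminus P$ that minimizes $\Phi$, if any remains. If $\Phi(R)=0$, return $\pi$ followed by $R$.
>
> If nothing has been returned, report failure.

### 4.2 Theoretical Results

**Theorem 1.** *Assume ETH. For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that no algorithm achieves the ratio $\tau^{-\delta}$ for RoseNets in time $n^{O(\tau^{2-\varepsilon})}$. This holds on acyclic graphs with $d_{\rm in}\le3$, $\beta=O(\tau)$ and $k\ge16\tau^{3/2}$. For each constant ratio $c>0$, the same lower bound holds for explicitly given utilities that can be evaluated in polynomial time.*

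**Theorem 2.** *On all directed graphs, RoseNets admits the ratio $1/(96d)$ in time $n^{O(\tau^2)}$. If $k\ge16\tau$, the time is*
$$2^{O(\tau\min\{\beta,\ \tau\log\beta\})}\,\mathrm{poly}(n).$$

**Theorem 3.** *Assume ETH. On general directed graphs, no algorithm running in time $2^{o(\tau\log\tau)}\mathrm{poly}(n)$ finds a sequence with $g_\tau(\sigma)>0$ whenever one exists. This holds even for $h(A)=|A|$ and $k=n$.*

Theorems 1 and 2 match in two senses. For every fixed in-degree bound of at least 3, a constant ratio takes time $n^{\tau^{2\pm o(1)}}$. If in addition $\beta=O(\tau)$ and $k\ge16\tau$, time $2^{O(\tau^2)}\mathrm{poly}(n)$ suffices and $2^{O(\tau^{2-\varepsilon})}\mathrm{poly}(n)$ does not.

The proof of Theorem 1 uses two published results.

**Fact 1.** *There are constants $D$ and $\eta>0$ with the following property. Under ETH, for no $\gamma>0$ can one distinguish in time $2^{O(\nu^{1-\gamma})}$ between the following two cases for a $\nu$-vertex graph of maximum degree at most $D$:*

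- *(Yes) some vertex cover has size at most $2\nu/3$;*
- *(No) every vertex cover has size at least $(2/3+\eta)\nu$.*

This is the quasi-linear PCP theorem (Dinur 2007; Ben-Sasson and Sudan 2008), followed by the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Fact 2** (Kollár, Rónyai, and Szabó 1996; see also Alon, Rónyai, and Szabó 1999). *Let $p$ be a prime power, let $\Omega=\mathbb F_{p^s}$, and let $\mathrm{Nm}(u)=u^{1+p+\dots+p^{s-1}}\in\mathbb F_p$. For distinct $a_1,\dots,a_s\in\Omega$ and any $c_1,\dots,c_s\in\mathbb F_p$, at most $s!$ points $u$ satisfy $\mathrm{Nm}(u-a_i)=c_i$ for all $i$.*

From now on $s\ge2$ is an even constant, $p$ is a power of 3, and $N=p^s$. For $a\in\Omega$ and $c\in\mathbb F_p\setminus\{0\}$, define the *sphere*
$$S(a,c)=\{u\in\Omega:\mathrm{Nm}(u-a)=c\}.$$
Spheres are distinguished by their indices $(a,c)$, and there are fewer than $Np$ of them. The *antipodal pairs* of $S(a,c)$ are the sets $\{u,2a-u\}$ with $u\in S(a,c)$. An *$m$-test* is a union of $m$ distinct antipodal pairs of one sphere.

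We need three lemmas. Their proofs, and those of Theorems 2 and 3, are in the appendices.

**Lemma 1.** *Let $\mathcal B$ be a family of subsets of a finite set $X$. Suppose every chain of nonempty intersections of members of $\mathcal B$ has at most $t$ sets. Let $L\ge1$ be an integer, and put $K=(8L)^{2^t}$. Then there is a monotone submodular $r:2^X\to[0,L]$ with $r(\emptyset)=0$ such that*

- *$r(B)\le1$ for every $B\in\mathcal B$;*
- *$r(A)=L$ unless $A$ is covered by at most $K$ members of $\mathcal B$.*

*It can be evaluated in time $(|X|+|\mathcal B|)^{O(tK)}$.*

**Lemma 2.** *The antipodal pairs of a sphere partition it into sets of size two. Any two distinct points are antipodal in exactly one sphere. Any $s$ distinct spheres share at most $s!$ points, and any two share at most $s!\,p^{s-2}$ points.*

**Lemma 3.** *Given $m\le N$, one can construct in time $\mathrm{poly}(N)$ an acyclic graph $G_0=(V_0,E_0)$ and an integer $\tau$ such that*

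- *$\Omega\subseteq V_0$, all in-degrees are at most 3, $|V_0|\le2\tau$, and $N\le\tau\le N\log^{O(1)}N$;*
- *every vertex cover of $G_0$ has at least $\tau$ vertices;*
- *the sets $\Omega\setminus Z$, for vertex covers $Z$ of size $\tau$, are exactly the $m$-tests.*

### 4.3 Proof of Theorem 1

We encode a Vertex Cover instance with nearly $\tau^2$ vertices as leaves attached to about $\tau$ hubs. The adversary is forced to leave exactly the hubs of a test. If the selected leaves miss many edges, some test consists entirely of missed edges, and the utility will be small on that test.

Fix an even $s$ with $3/(2s-3)\le\varepsilon/2$, and put $t=s+s!$ and $j=2s+3$. Hidden constants may depend on $s$, $D$ and $\eta$. Let $\Gamma$ be a graph from Fact 1, with $\nu$ sufficiently large, and put $q=\lceil\sqrt\nu\rceil$. Let $x$ be the least power of 3 with $x^{2s-3}\ge(2D^2+3)q$. Set
$$Q=x^{2s-3}=\Theta(\sqrt\nu),\qquad M=x^3,\qquad p=x^2,\qquad N=p^s=QM.$$
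Identify $\Omega$ with $[Q]\times[M]$, and call its points *hubs*.

**Assigning vertices to hubs.** We first find a harmonious colouring $\chi:V(\Gamma)\to[Q]$ by the usual greedy method (cf. Lee and Mitchem 1987). When colouring $v$, avoid three kinds of colours:

- those already used $q$ times;
- those already used within distance two of $v$;
- those joined by a fully coloured edge to the colour of a neighbour of $v$.

At most $q+D^2+D^2q<Q$ colours are excluded. In the resulting colouring, adjacent vertices have different colours, and different edges have different unordered pairs of colours.

Let $\Gamma'$ have vertex set $V(\Gamma)\times[M]$, with $(v,i)$ adjacent to $(v',i')$ whenever $vv'\in E(\Gamma)$. Assign $(v,i)$ to the hub $(\chi(v),i)$. Each hub receives at most $q$ vertices. Each edge of $\Gamma'$ is *carried* by the two distinct hubs of its endpoints, and each pair of hubs carries at most one edge.

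In the Yes case, $\Gamma'$ has a vertex cover of size at most $2\nu M/3$. In the No case, for every $C\subseteq V(\Gamma')$,
$$|C|\le(2/3+\eta/2)\nu M\ \Longrightarrow\ C\text{ misses at least }\eta\nu M^2/2\text{ edges of }\Gamma'.\tag{1}$$
To see this, suppose $C$ misses $z$ edges, and choose one copy of each vertex of $\Gamma$ independently and uniformly. In the resulting copy of $\Gamma$, the number of vertices of $C$ plus the number of missed edges is at least $(2/3+\eta)\nu$. Its expectation is $|C|/M+z/M^2$, which gives (1).

**The graph.** Put
$$m=\left\lceil\frac{\eta\nu M^2}{2Np}\right\rceil=\Theta(N/p)=\Theta(Qx),$$
and take $G_0$ and $\tau$ from Lemma 3. Add every vertex of $\Gamma'$ as a leaf, with one edge from its hub. Give each hub one further *spare* leaf. Call the resulting graph $G$, and let $X$ be the set of its hub-to-leaf edges. Set
$$k=|V_0|+N+\lfloor2\nu M/3\rfloor.$$
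The graph is acyclic, with $d_{\rm in}\le3$, $\beta=O(\tau)$ and $n=\nu^{O(1)}$. Since $k=\Theta(NQ)$ and $Q\ge N^{2/3}$, we have $k\ge16\tau^{3/2}$. Since $|V_0|+N=o(\nu M)$, we also have $k\le(2/3+\eta/2)\nu M$.

**The utility.** For each sphere $S$, define $B_S\subseteq X$ as follows. Whenever an antipodal pair of $S$ carries an edge $yy'$ of $\Gamma'$, include all edges of $X$ at these two hubs *except* those ending at $y$ and $y'$. Include nothing else. Every edge of $B_S$ has its hub in $S$.

At each hub, label the at most $q+1$ edges of $X$ by distinct elements of $[Q]$. Choose a uniformly random polynomial of degree less than $j$ over $\Omega$. Let $\xi(u)\in[Q]$ be the first coordinate of its value at $u$. The values $\xi(u)$ are uniform and $j$-wise independent, and the sample space has size $N^j$. Let $X_\xi$ contain, at each hub $u$, the edge labelled $\xi(u)$ if there is one.

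Consider the family $\{B_S\cap X_\xi\}_S$. Along a strictly decreasing chain of nonempty intersections, the number of spheres whose member contains the intersection strictly increases. So the $s$-th set of the chain lies in the members of $s$ distinct spheres. Since $X_\xi$ has at most one edge per hub, Lemma 2 shows that this set has at most $s!$ edges. Thus every chain has at most $t$ sets.

Let $L$ be any positive integer with $K=(8L)^{2^t}\le\sqrt x$. Let $r_\xi$ be the function that Lemma 1 gives for this family, and define
$$h(A)=L\,|A\cap E_0|+\mathbb E_\xi\big[r_\xi(A\cap X_\xi)\big].$$
This function is monotone and submodular, and it can be evaluated in time $\nu^{O(K)}$. Moreover, $h(B_S)\le1$ for every sphere $S$.

**Case 1: $\Gamma$ is a No instance.** Let $\sigma$ be any sequence of length at most $k$. By (1), its leaves miss at least $\eta\nu M^2/2$ edges of $\Gamma'$. These edges are carried by distinct pairs of hubs, and each pair is antipodal in some sphere. Hence one sphere $S$ has $m$ antipodal pairs that all carry missed edges.

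Their union is an $m$-test. By Lemma 3, some set $Z$ of $\tau$ vertices covers $E_0$ and leaves exactly these hubs. At these hubs, the only edges of $X$ outside $B_S$ end at leaves that $\sigma$ does not contain. Therefore $E(\sigma)-Z\subseteq B_S$, and
$$g_\tau(\sigma)\le1.\tag{2}$$

**Case 2: $\Gamma$ is a Yes instance.** Let $\sigma$ list $V_0$ in topological order, then all spare leaves, and then a minimum vertex cover of $\Gamma'$. Its length is at most $k$.

Fix $Z$ with $|Z|\le\tau$. If $Z$ misses an edge of $E_0$, then $f(\sigma-Z)\ge L$. Otherwise Lemma 3 shows that $Z\subseteq V_0$, and that the surviving hubs form $m$ antipodal pairs of a sphere $S$.

Choose one surviving edge for each of these pairs. If the pair carries an edge $yy'$, choose the edge to whichever of $y,y'$ lies in the cover. If it carries none, choose an edge to a spare leaf. This gives a set $A$ of $m$ edges at distinct hubs of $S$, with $A\cap B_S=\emptyset$. For every other sphere $S'$, Lemma 2 gives
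$$|A\cap B_{S'}|\le s!\,p^{s-2}=s!\,Q/x.$$

Each edge of $A$ lies in $X_\xi$ with probability $1/Q$, and these events are $j$-wise independent. A union bound gives
$$\Pr\big[\exists S':\ |A\cap B_{S'}\cap X_\xi|\ge j\big]\le Np\,(s!/x)^j=(s!)^j/x.$$
Chebyshev's inequality gives
$$\Pr\big[|A\cap X_\xi|<m/(2Q)\big]\le4Q/m=O(1/x).$$

For large $x$, with probability at least $1/2$ neither event occurs. In that case any $K$ members of the family cover fewer than $jK\le j\sqrt x$ edges of $A\cap X_\xi$, while this set has at least $m/(2Q)=\Theta(x)$ edges. So $r_\xi(A\cap X_\xi)=L$. It follows that $f(\sigma-Z)\ge h(A)\ge L/2$, and hence
$$\mathrm{OPT}\ge L/2.\tag{3}$$

**Combining the cases.** By (2) and (3), an algorithm with ratio greater than $2/L$ returns a sequence with $g_\tau>1$ exactly in the Yes case.

For a constant ratio $c$, take $L=\lceil3/c\rceil$. Then $K$ is constant, and $h$ can be evaluated in polynomial time.

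For the ratio $\tau^{-\delta}$, take
$$L=\lfloor x^{2^{-t-1}}/8\rfloor,\qquad\delta=\frac{2^{-t-2}}{2s+1}.$$
Then $K\le\sqrt x$. For large $x$ we have $\tau\le x^{2s+1}$, so $\tau^\delta\le x^{2^{-t-2}}<L/2$.

Suppose the algorithm runs in time $n^{O(\tau^{2-\varepsilon})}$. We answer its queries ourselves, and we evaluate $g_\tau$ on its output by trying all removals. Since $K\le\tau$, the total time is $\nu^{O(\tau^{2-\varepsilon})}$. Finally, $N=Q^{1+3/(2s-3)}\le Q^{1+\varepsilon/2}$, so
$$\tau^{2-\varepsilon}\le\nu^{(1+\varepsilon/2)(1-\varepsilon/2)+o(1)}=\nu^{1-\varepsilon^2/4+o(1)}.$$
This contradicts Fact 1. ∎

## 5 Conclusion

Under ETH, keeping the guarantee of Sequence Greedy up to a constant against $\tau$ removals takes time $n^{\tau^{2\pm o(1)}}$. The lower bound already holds on acyclic graphs of in-degree at most 3.

Two questions remain. The first is whether the exponent is still 2 for in-degree 1 or 2. The second concerns weaker ratios. Our $\delta$ decreases very quickly with $\varepsilon$, and we do not know the best running time for a given ratio $\tau^{-a}$ with $0<a<1$.

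## Appendices: Omitted Proofs

### Proof of Lemma 1

Let $\mathcal L$ be the family of nonempty intersections of one or more members of $\mathcal B$. The *depth* of $Y\in\mathcal L$ is the largest number of sets in a chain of $\mathcal L$ strictly above $Y$. It lies in $\{0,\dots,t-1\}$. A set $Y$ of depth $i$ receives the weight
$$w(Y)=w_i:=(8L)^{1-2^i}.$$
Thus $w_0=1$ and $w_{i+1}=w_i^2/(8L)$. A proper subset of $Y$ in $\mathcal L$ has weight at most $w_{i+1}$.

Define numbers $\omega(Y)$, possibly negative, by
$$\sum_{Y'\in\mathcal L,\ Y'\subseteq Y}\omega(Y')=w(Y).$$
For a down-closed subfamily $\mathcal I\subseteq\mathcal L$, put
$$\rho(\mathcal I)=\sum_{Y\in\mathcal I}\omega(Y),\qquad c(\mathcal I)=\sum_{Y\text{ maximal in }\mathcal I}w(Y).$$
The function $\rho$ is modular. Call $\mathcal I$ *small* if $c(\mathcal I)\le4L$.

**Claim 1.** *If $\mathcal I$ is small, then $c(\mathcal I)/2\le\rho(\mathcal I)\le c(\mathcal I)$.*

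We use induction on $|\mathcal I|$, the empty family being trivial. Let $Y$ be a maximal set of least weight $w_i$, and let $\mathcal I'$ be generated by the other maximal sets. There are at most $4L/w_i$ of them.

Let $\mathcal J$ consist of the sets of $\mathcal I'$ contained in $Y$. It is generated by the nonempty intersections of $Y$ with the other maximal sets, and these are proper subsets of $Y$. Hence
$$c(\mathcal J)\le(4L/w_i)\,w_{i+1}=w_i/2.$$
By induction, $0\le\rho(\mathcal J)\le w_i/2$. The claim now follows from the induction hypothesis for $\mathcal I'$ and the identities
$$\rho(\mathcal I)=\rho(\mathcal I')+w_i-\rho(\mathcal J),\qquad c(\mathcal I)=c(\mathcal I')+w_i.$$

**Claim 2.** *If $c(\mathcal I),c(\mathcal I')\le2L$, then $\mathcal I\cup\mathcal I'$ and $\mathcal I\cap\mathcal I'$ are small.*

This is clear for the union. Write each maximal set of the intersection as $Y\cap Y'$, with $Y$ maximal in $\mathcal I$ and $Y'$ maximal in $\mathcal I'$. If it equals $Y$ or $Y'$, charge its weight to that set. Otherwise charge it to the lighter of the two.

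Consider a set $Y$ of weight $w_i$. If $Y$ is charged for itself, then no proper subset of $Y$ is maximal in the intersection, so its total charge is $w_i$. Otherwise it has at most $2L/w_i$ partners of weight at least $w_i$, and each causes a charge of at most $w_{i+1}$. Its total charge is then at most $w_i/4$. Hence $c(\mathcal I\cap\mathcal I')\le c(\mathcal I)+c(\mathcal I')\le4L$.

**The function.** Define
$$r(A)=\min\Big(\{L\}\cup\{\rho(\mathcal I):\ \mathcal I\text{ small},\ A\subseteq\textstyle\bigcup\mathcal I\}\Big).$$
This function is monotone. By Claim 1 it is nonnegative, and $r(\emptyset)=0$.

If $r(A)=L$ or $r(A')=L$, the submodular inequality for $A$ and $A'$ follows from monotonicity. Otherwise let $\mathcal I$ and $\mathcal I'$ attain the two minima. Claim 1 gives $c(\mathcal I),c(\mathcal I')<2L$, so Claim 2 applies. The union covers $A\cup A'$. The intersection covers $A\cap A'$, because $\mathcal L$ is closed under nonempty intersections. Therefore
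$$r(A\cup A')+r(A\cap A')\le\rho(\mathcal I\cup\mathcal I')+\rho(\mathcal I\cap\mathcal I')=r(A)+r(A').$$

For nonempty $B\in\mathcal B$, the family generated by $B$ shows that $r(B)\le w(B)\le1$. A small family has at most $4L/w_{t-1}\le K$ maximal sets, each contained in a member of $\mathcal B$. This gives the second property.

Finally, every set of $\mathcal L$ is an intersection of at most $t$ members, so $|\mathcal L|\le|\mathcal B|^t$. Enumerating the antichains of size at most $K$ evaluates $r$ in the stated time. ∎

### Proof of Lemma 2

Since $p$ is odd and $s$ is even, $\mathrm{Nm}(-u)=\mathrm{Nm}(u)$. So $u\mapsto2a-u$ is an involution of $S(a,c)$. Its only fixed point in $\Omega$ is $a$, which is not on the sphere. Distinct points $u,v$ are antipodal precisely for $a=(u+v)/2$ and $c=\mathrm{Nm}(u-a)\ne0$.

Distinct spheres with the same centre are disjoint. For $s$ spheres with distinct centres, apply Fact 2.

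For two spheres with distinct centres, choose $s-2$ further distinct centres $a_i$. Partition the intersection according to the values $\mathrm{Nm}(u-a_i)$. There are at most $p^{s-2}$ parts, and each has at most $s!$ points by Fact 2. ∎

### Proof of Lemma 3

We build a Boolean circuit whose inputs are bits $(y_u)_{u\in\Omega}$ and an index $(a,c)$. It checks the following conditions:

- the index is valid;
- $y_u=1$ implies $u\in S(a,c)$;
- $\sum_uy_u=2m$;
- $y_u=y_{2a-u}$ for all $u$.

The first three conditions take $N\log^{O(1)}N$ gates. For the last, view $\Omega$ as a vector space over $\mathbb F_3$. The array $(y_{2a-u})_u$ is obtained from $(y_{-u})_u$ by translating one coordinate at a time. Each of the $\log_3N$ translations uses $N$ three-way multiplexers.

Introducing a variable for each gate gives a 3-CNF formula of size $N\log^{O(1)}N$. Its satisfying assignments, restricted to $y$, are exactly the indicator vectors of the $m$-tests. Repeat literals if necessary so that each clause has three.

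Now apply the standard reduction to Vertex Cover (Garey and Johnson 1979). Each variable $z$ gives two vertices and an edge $(z,\bar z)$. Each clause gives a transitively oriented triangle, and each corner receives an edge from its literal. The graph is acyclic and has in-degrees at most 3. Let $\tau$ be the number of variables plus twice the number of clauses. The size bounds follow.

A cover needs one vertex from each variable edge and two from each triangle, so it has at least $\tau$ vertices. If it has exactly $\tau$, it contains exactly one literal of each variable. These literals satisfy the formula, because the omitted corner of each triangle forces its literal into the cover. Conversely, the true literals of a satisfying assignment extend to a cover of size $\tau$.

Identify $u\in\Omega$ with the vertex $\bar y_u$. It lies outside the cover exactly when $y_u=1$. ∎

### Proof of Theorem 2

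We begin with an uncrossing inequality.

**Lemma 4.** *Let $F$ be $\lambda$-free, and let $B$ be a set of elements blocked by $F$. For every $F'\subseteq F$,*
$$h(B\mid F')\le\lambda\big(|B|+|F\setminus F'|\big).$$

*Proof.* The function $\psi(A)=h(A)-\lambda|A|$ is submodular, and it is nonnegative on subsets of $F$. Each $e\in B$ has a set $T_e\subseteq F$ with $\psi(T_e+e)<0$.

Take the union of the sets $T_e+e$ one at a time. Each meets the preceding union in a subset of $F$, so $\psi$ never increases. With $T=\bigcup_eT_e$, this gives $h(B\cup T)\le\lambda(|B|+|T|)$. Hence
$$h(B\mid F')\le h(B\mid T\cap F')\le h(B\cup T)-\lambda|T\cap F'|\le\lambda\big(|B|+|T\setminus F'|\big).\qquad∎$$

If $k<16\tau$, exhaustive search solves RoseNets in time $n^{O(\tau)}$. So assume $k\ge16\tau$. We show that every output of Algorithm 1 satisfies $g_\tau\ge\mu$, and that the algorithm does not fail when $W\le\mathrm{OPT}$. Let $\sigma^*$ be an optimal sequence.

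**Step 1.** Suppose this step returns a sequence. Any $\tau$ vertices meet at most $b\tau\le k/8$ members of $F$. So at least $(k-1)/4-k/8\ge k/16$ forward members survive. Since $F$ is $\theta$-free, their value is at least $\theta k/16=\mu$.

Otherwise, $b\ge k/(12\tau)$ gives $|H|\le k/b\le12\tau$. By maximality, a new copy of any edge that avoids $H$ is blocked by $F$. Since $|E(\sigma^*)|\le dk$, Lemma 4 with parameter $\theta$ and $F'=\emptyset$ gives
$$h(E(\sigma^*)-H)\le\theta(dk+k/2)\le3W/8.$$
Put $O=E(\sigma^*)\cap E_H$. If $W\le\mathrm{OPT}$, subadditivity yields
$$h(O-Z)\ge5W/8=40d\mu\qquad\text{for all }|Z|\le\tau.\tag{4}$$

**Step 2a.** Every output has been checked directly. If $W\le\mathrm{OPT}$, the choice $A=O$ passes the check by (4).

**Step 2b: every output is good.** Suppose $\Phi(R)=0$, and let $|Z|\le\tau$. If $f(\pi-Z)\ge\mu$, there is nothing to prove. Otherwise $U=(H\cap P)\setminus Z$ belongs to $\mathcal U$. The edges $E(U,R\setminus Z)$ are forward and survive. Their value is at least $\phi_U(R)-\lambda\tau\ge\mu$.

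**Step 2b: a good guess exists.** Assume $W\le\mathrm{OPT}$. Start with $P$ equal to the set of vertices of $H$ in $\sigma^*$, and process these vertices one by one.

For each such vertex $u$, build a $\lambda$-free set $F_u\subseteq O$ as follows. While $|F_u|<2\tau$, look for an edge of $O$ that joins $u$ to a vertex outside the current $P$ and is not blocked by $F_u$. If there is one, add it to $F_u$ and add its other endpoint to $P$. If there is none, stop.

The sets $F_u$ are vertex-disjoint stars, and $|P|\le12\tau(2\tau+1)\le36\tau^2$. Let $\pi$ be the restriction of $\sigma^*$ to $P$, which is one of the sequences tried. Let $R^*$ consist of the remaining vertices of $\sigma^*$. We claim that
$$\phi_U(R^*)\ge26\mu\qquad\text{for all }U\in\mathcal U.\tag{5}$$

Let $Z$ witness $U\in\mathcal U$, and put $A=E(\pi)-Z$, so that $h(A)<\mu$. For $u\in U$ we have $F_u-Z\subseteq A$. If $|F_u|=2\tau$, at least $\tau$ of its edges would survive, giving $h(A)\ge\lambda\tau=\mu$. So $|F_u|<2\tau$, and every edge of $O$ between $u$ and $R^*$ is blocked by $F_u$.

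Fix $Y\subseteq R^*$. Let $B$ consist of the edges of $O$ that go from $U$ to $Y$ or from $R^*$ to $U$. Counting by heads gives $|B|\le d|Y|+12d\tau$. Let $B_u$ be the edges of $B$ at $u\in U$. By Lemma 4 and the disjointness of the stars,
$$h(B\mid A)\le\sum_{u\in U}h(B_u\mid F_u-Z)\le\lambda(|B|+\tau).$$

Every edge of $O-Z$ lies in $A$, in $B$, or in $E(U,R^*\setminus Y)$. Therefore (4) gives
$$40d\mu\le\mu+\big(d\lambda|Y|+12d\mu+\mu\big)+h(E(U,R^*\setminus Y)).$$
Since $d\ge1$, it follows that $h(E(U,R^*\setminus Y))+\lambda|Y|\ge26\mu$. This proves (5).

**Step 2b: the good guess succeeds.** If $\mathcal U$ is empty, then $\Phi=0$. Otherwise (5) implies $1\le|R^*|\le k'$, where $k'=k-|P|$.

The function $\phi_U$ is the convolution of a monotone submodular function with $\lambda|\cdot|$. It is therefore monotone and submodular, with all marginals at most $\lambda$ (Edmonds 1970). If $\phi_U(R)<2\mu$, then (5) gives
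$$\sum_{v\in R^*}\big(\phi_U(R\cup\{v\})-\phi_U(R)\big)\ge24\mu=24\tau\lambda.$$

Recall that $e^{-y}\le1-y/2$ on $[0,1]$. Adding a uniformly random $v\in R^*$ thus multiplies each term of $\Phi$ by at most $1-12\tau/k'$ in expectation, and creates no new term. The greedy choice does at least as well for the sum. After $k'$ rounds,
$$\Phi(R)\le2^{12\tau}e^{-12\tau}<e^{-3\tau}.$$
Every term of $\Phi$ exceeds $e^{-2\tau}$, so $\Phi(R)=0$. The remaining slack allows each minimization to be carried out only within a factor $1+1/k$, so polynomial precision suffices.

**Guessing $W$.** If $\mathrm{OPT}=0$, any output is optimal. Otherwise $\mathrm{OPT}=h(A)$ for some edge set $A$, and an edge $e\in A$ of largest value satisfies
$$h(\{e\})\le\mathrm{OPT}\le|E|\,h(\{e\}).$$
Try all positive values $W=(3/2)^ih(\{e\})$ with $e\in E$ and $0\le i\le\log_{3/2}|E|$. One of them lies in $[2\,\mathrm{OPT}/3,\mathrm{OPT}]$. The output for the largest successful $W$ therefore satisfies $g_\tau\ge\mathrm{OPT}/(96d)$.

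**Running time.** Step 1 takes polynomial time. Both $E_H$ and $V_H$ have size at most $12\beta\tau$, so Step 2a takes time $2^{O(\beta\tau)}\mathrm{poly}(n)$.

Step 2b tries $(\beta\tau)^{O(\tau^2)}$ sequences. Each costs $2^{O(\tau^2)}\mathrm{poly}(n)$, since $\phi_U$ is evaluated by submodular minimization. This step runs only when $\beta>\tau$, so its time is $\beta^{O(\tau^2)}\mathrm{poly}(n)$. As $\beta\le2n+1$, both bounds in the theorem follow. ∎

### Proof of Theorem 3

Under ETH, one cannot decide in time $2^{o(\nu\log\nu)}$ whether there is a homomorphism from $\Gamma$ to $\Gamma'$, where both graphs have at most $\nu$ vertices (Cygan et al. 2017). After adding isolated vertices, assume $V(\Gamma')=[\nu]$.

Take three copies $X_0,X_1,X_2$ of $V(\Gamma)$, with indices modulo 3, and regard their elements as variables with values in $[\nu]$. Constraints of type $i$ join $X_i$ to $X_{i+1}$. Type 0 requires copies of adjacent vertices to receive adjacent values. Types 1 and 2 require copies of the same vertex to receive equal values. The system is satisfiable exactly when a homomorphism exists.

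**The graph.** To *tie* two vertices means to join them by edges in both directions. There are 16 classes of vertices:

- the three classes $X_i$;
- the classes $A^{ij}=\{a^{ij}_r:r\in[\nu]\}$ and $B^{ij}=\{b^{ij}_r:r\in[\nu]\}$, for $i\in\{0,1,2\}$ and $j\in\{0,1\}$;
- the class $C=\{c_r:1\le r<\nu\}$.

Tie all pairs within each class. The remaining edges between classes are organized in *groups*, and no pair of classes lies in two groups.

For each $i$, the classes $X_i,X_{i+1},A^{i0},B^{i0},A^{i1},B^{i1}$ form a group with the following edges.

- Tie $x\in X_i$ and $y\in X_{i+1}$ unless they share a constraint.
- Tie $a^{ij}_r$ and $b^{ij}_{r'}$ whenever $r\ne r'$.
- Tie $a^{i0}_r$ and $a^{i1}_{r'}$ whenever type $i$ allows the values $(r,r')$.
- For $x\in X_{i+j}$, add the edges $(x,a^{ij}_r)$ for $r>1$ and $(b^{ij}_r,x)$ for $r<\nu$.

Each pair $\{A^{ij},C\}$ is a group with the edges $(a^{ij}_{r+1},c_r)$. Each pair $\{C,B^{ij}\}$ is a group with the edges $(c_r,b^{ij}_r)$. In these two-class groups, tie all other pairs.

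Finally, give each group with $z$ classes a private block of $17-z$ new vertices. Tie each block vertex to every vertex outside its own block and the classes of its group. Then $n=O(\nu)$. Set $k=n$, $\tau=n-17$ and $h(A)=|A|$.

**Positive sequences.** Extending a sequence cannot decrease $g_\tau$, so it suffices to consider orders $\prec$ of all vertices. An order has $g_\tau>0$ exactly when every set of 17 vertices contains a forward edge. This can be checked in polynomial time.

A tied pair always contains a forward edge. A set of 17 vertices with no tied pair must contain a block vertex, since there are only 16 classes. It then consists of that whole block and one vertex from each class of its group. Hence $g_\tau>0$ if and only if both of the following hold.

1. We have $a^{ij}_{r+1}\prec c_r\prec b^{ij}_r$ for all $i,j$ and all $r<\nu$.
2. For every constraint $(x,y)$ of type $i$ and every forbidden pair of values $(r,r')$, the set $\{x,a^{i0}_r,b^{i0}_r,y,a^{i1}_{r'},b^{i1}_{r'}\}$ contains a forward edge.

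**From an order to an assignment.** Suppose both conditions hold. Give each variable $x$ the least value $r$ with $x\prec c_r$, or the value $\nu$ if there is none. If $r>1$, then $a^{ij}_r\prec c_{r-1}\prec x$. If $r<\nu$, then $x\prec c_r\prec b^{ij}_r$. So no edge between $x$ and $\{a^{ij}_r,b^{ij}_r\}$ is forward. By condition 2, no constraint receives a forbidden pair of values.

**From an assignment to an order.** Suppose the system has a solution. For $r=1,\dots,\nu$ in turn, list all vertices $a^{ij}_r$. If $r>1$, continue with $c_{r-1}$ and then all $b^{ij}_{r-1}$. Then list the variables of value $r$. Put all remaining vertices at the end.

Condition 1 holds. A variable with value less than $r$ precedes every $a^{ij}_r$, and a variable with value greater than $r$ follows every $b^{ij}_r$. A forbidden pair differs from the assigned pair in some coordinate, so condition 2 holds as well.

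Since $\tau=O(\nu)$, an algorithm as in the theorem would decide the homomorphism problem in time $2^{o(\nu\log\nu)}$, contradicting ETH. ∎
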